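# An Elementary Proof of Sparse Recovery up to Global Phase from Generic Linear and Magnitude-Only Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Akçakaya–Tarokh bound for recovering a $k$-sparse signal $\mathbf{x}\in\mathbb{C}^n$ from $m_1$ linear measurements $\mathbf{Bx}$ and $m_2$ magnitude-only measurements $|\mathbf{Cx}|$. If $\max(2m_1,1)+m_2\ge 4k-1$ and $(\mathbf B,\mathbf C)$ is generic, then every $k$-sparse $\mathbf x$ is determined up to global phase. It is determined exactly if $\mathbf{Bx}\neq\mathbf 0$ or $m_1\ge k$. The published statement also asserts exact recovery of every $k$-sparse signal when $1\le m_1<k$. We show that this clause is false, and identify all the signals for which it fails. The proof writes the bad measurement matrices by an explicit polynomial formula and then counts monomials. It uses no dimension theory beyond that of vector spaces.

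**Index Terms:** sparse phase retrieval; compressed sensing; generic measurements; algebraic dependence

## I. Introduction

Let $1\le k\le n$. A signal $\mathbf{x}\in\mathbb{C}^n$ is called $k$-sparse if $\|\mathbf x\|_0\le k$, where $\|\mathbf x\|_0$ counts its non-zero entries.

In compressed sensing, one observes $\mathbf{Ax}$ for a known matrix $\mathbf A$, and $2k$ generic rows determine every $k$-sparse signal [1]. In phase retrieval, one observes only the entrywise magnitudes $|\mathbf{Ax}|$. Balan, Casazza and Edidin [2] showed that $4n-2$ generic rows then determine every signal up to global phase. The corresponding bound $4k-2$ for $k$-sparse signals was obtained in [3], [4].

Motivated by motion-corrupted magnetic resonance imaging, Akçakaya and Tarokh [5] studied the mixed model

$$\mathbf r=\mathbf{Bx},\qquad \mathbf y=|\mathbf{Cx}|, \tag{1}$$

with $\mathbf B\in\mathbb C^{m_1\times n}$ and $\mathbf C\in\mathbb C^{m_2\times n}$. For generic matrices they gave the recovery condition $\max(2m_1,1)+m_2\ge4k-1$. Their argument extends that of [2]. It estimates dimensions of varieties of pairs of planes in a Grassmannian, tracks the overlap of two supports, and treats the regions $m_1>k$ and $m_2\ge 2k-1$ separately.

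The simplest earlier argument we know, and the closest to ours, is that of Wang and Xu [4, Theorem 2.2] for $m_1=0$. They normalize a pair of signals, bound the dimension of the set of matrices that confuse the pair, and then let the pair vary. This count can be adapted to (1), and related counts appear in [6], [7]. Its justification rests on real algebraic geometry. One must bound the dimension of a semialgebraic set through its fibers, know that its projection is semialgebraic of no larger dimension, and deduce that the projection is nowhere dense. For non-sparse signals, Conca, Edidin, Hering and Vinzant [8] use complex projective varieties to obtain a polynomial that vanishes on all bad matrices.

This note removes the need for that machinery. Once the unknown phases are named, each row of a bad matrix satisfies one linear equation, and we solve it. This expresses the matrix as a polynomial in too few parameters. A single formula covers all $m_1$, $m_2$ and all overlaps of supports.

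The use of phases as unknowns comes from [2], [5], and the normalization of the pair of signals follows [4]. The parametrization of the circle and Lemma 1 below are classical. Our contributions are the explicit parametrization that lets these ingredients replace the geometry, and a necessary correction to the statement in [5]. Section II contains the statements, and Section III the proof.

## II. Main Results

Given the data (1), the signal is reconstructed by solving

$$\min\|\mathbf z\|_0\quad\text{s.t.}\quad \mathbf{Bz}=\mathbf r,\quad |\mathbf{Cz}|=\mathbf y. \tag{2}$$

For a $k$-sparse $\mathbf x$, every minimizer lies in

$$S(\mathbf x)=\{\mathbf z:\ \|\mathbf z\|_0\le k,\ \mathbf{Bz}=\mathbf{Bx},\ |\mathbf{Cz}|=|\mathbf{Cx}|\}.$$

We say that a property holds for *generic* $(\mathbf B,\mathbf C)$ if it holds whenever $F(\mathbf B,\mathbf C)\ne0$, for some non-zero real polynomial $F$ in the real and imaginary parts of the entries. The set $\{F\neq0\}$ is open and dense, as required in [5], and its complement has measure zero.

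**Theorem 1.** *Let $\max(2m_1,1)+m_2\ge4k-1$. For generic $(\mathbf B,\mathbf C)\in\mathbb C^{m_1\times n}\times\mathbb C^{m_2\times n}$, every $k$-sparse $\mathbf x\in\mathbb C^n$ satisfies*

$$S(\mathbf x)=\begin{cases}\{\mathbf x\}, & \mathbf{Bx}\ne\mathbf 0,\\ \{\omega\mathbf x:|\omega|=1\}, & \mathbf{Bx}=\mathbf 0.\end{cases} \tag{3}$$

*If moreover $m_1\ge k$, then for generic $(\mathbf B,\mathbf C)$ we have $S(\mathbf x)=\{\mathbf x\}$ for every $k$-sparse $\mathbf x$.*

When $m_1=0$, the condition $\mathbf{Bx}=\mathbf 0$ holds vacuously. Thus for $m_1=0$ and for $m_1\ge k$, this gives [5, Theorem 1] exactly as printed.

**The range $1\le m_1<k$.** Here the printed theorem claims exact recovery of every $k$-sparse signal, which no choice of $\mathbf B$, $\mathbf C$ or $m_2$ can achieve. Any $k$ columns of $\mathbf B$ are linearly dependent, so $\mathbf{Bx}=\mathbf 0$ for some non-zero $k$-sparse $\mathbf x$. Then $\mathbf x$ and $-\mathbf x$ have the same measurements. For example, take $k=2$, $m_1=1$, $m_2=5$, a generic $\mathbf B$, and $\mathbf x=(b_{12},-b_{11},0,\dots,0)^T$.

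The oversight is in [5, Section III-B2]. Equations (19) there hold identically when the supports coincide and the phase matrix is scalar, a case excluded only for $m_1=0$. Formula (3) proves the printed conclusion for every signal except the non-zero ones in $\ker\mathbf B$, for which it is impossible. Even these are recovered up to global phase.

The same proof gives the real sufficiency bound of [5, Theorem 2], with the same correction.

**Theorem 2.** *For real matrices and real signals, the conclusions of Theorem 1 hold, with $\omega=\pm1$, whenever $m_1+m_2\ge2k$.*

## III. Proof of the Main Result

### A. Notation and a Classical Lemma

Put $m=m_1+m_2$ and $s=\max(m_1,1)$, so that

$$m+s=\max(2m_1,1)+m_2. \tag{4}$$

Stack $\mathbf B$ above $\mathbf C$ to form $\mathbf A\in\mathbb C^{m\times n}\cong\mathbb R^{2mn}$, with rows $\mathbf a^{(j)}$ and entries $a_{jl}$. We write $v(l)$ for the $l$th entry of a vector $\mathbf v$, and $i=\sqrt{-1}$.

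**Lemma 1.** *If $f:\mathbb R^d\to\mathbb R^N$ is a polynomial map and $d<N$, then some non-zero real polynomial vanishes on the image of $f$.*

*Proof.* Let the components of $f$ have degree at most $D$. The polynomials $G$ of degree at most $L$ in each of $N$ variables form a vector space of dimension $(L+1)^N$. The linear map $G\mapsto G\circ f$ sends it into the polynomials of degree at most $DNL$ in each of $d$ variables, a space of dimension $(DNL+1)^d$. For large $L$ the second dimension is smaller, so the kernel is non-zero. ∎

### B. Proof of Theorem 1

Call $\mathbf A$ *bad* if two $k$-sparse vectors $\mathbf x,\mathbf z$ have the same measurements (1), although $\mathbf x\ne\omega\mathbf z$ whenever $|\omega|=1$.

**1) A formula for the bad matrices.** Take such $\mathbf A,\mathbf x,\mathbf z$. Since $|\mathbf{Ax}|=|\mathbf{Az}|$, there are angles $\theta_j\in(-\pi,\pi]$ with

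$$\mathbf a^{(j)}(\mathbf x-e^{i\theta_j}\mathbf z)=0,\qquad 1\le j\le m.$$

We may take $\theta_1=\dots=\theta_s=0$. For $m_1\ge1$ this is the equation $\mathbf{Bx}=\mathbf{Bz}$, and for $m_1=0$ we first replace $\mathbf z$ by $e^{i\theta_1}\mathbf z$. The two vectors are not both zero, so after dividing them by a common scalar we may also assume that one entry of the pair $(\mathbf x,\mathbf z)$ equals $1$.

Put $t_j=\tan(\theta_j/4)$, so that $e^{i\theta_j}=(1+it_j)^2/(1-it_j)^2$. The vector

$$\mathbf v_j=(1-it_j)^2\,\mathbf x-(1+it_j)^2\,\mathbf z \tag{5}$$

is a non-zero multiple of $\mathbf x-e^{i\theta_j}\mathbf z$. Hence $\mathbf v_j\ne\mathbf 0$ and $\mathbf a^{(j)}\mathbf v_j=0$. Choose an index $q_j$ with $v_j(q_j)\neq0$, and set $u_{jl}=a_{jl}/v_j(q_j)$ for $l\ne q_j$. Then

$$a_{jl}=u_{jl}\,v_j(q_j)\quad(l\ne q_j),\qquad a_{jq_j}=-\sum_{l\ne q_j}u_{jl}\,v_j(l). \tag{6}$$

**2) Counting the parameters.** Fix two $k$-element sets containing the supports of $\mathbf x$ and $\mathbf z$, the position of the entry equal to $1$, and the indices $q_1,\dots,q_m$. There are finitely many such choices. For each of them, (5) and (6) express $\mathbf A$ as a polynomial in

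- the $2k-1$ remaining complex entries of $\mathbf x$ and $\mathbf z$,
- the $m-s$ real numbers $t_{s+1},\dots,t_m$,
- the $m(n-1)$ complex numbers $u_{jl}$.

Taking real and imaginary parts, we see that every bad matrix lies in the image of one of finitely many polynomial maps $\mathbb R^d\to\mathbb R^{2mn}$, where

$$d=2(2k-1)+(m-s)+2m(n-1)=2mn+(4k-2)-(m+s).$$

By (4) and the hypothesis, $d<2mn$. Lemma 1 gives a non-zero polynomial vanishing on each image. The product $F$ of these polynomials is non-zero and vanishes at every bad matrix.

**3) The global phase.** Suppose $F(\mathbf A)\ne0$ and $\mathbf x$ is $k$-sparse. Since $\mathbf A$ is not bad, every element of $S(\mathbf x)$ has the form $\omega\mathbf x$ with $|\omega|=1$. Such a vector belongs to $S(\mathbf x)$ if and only if $(\omega-1)\mathbf{Bx}=\mathbf 0$. This proves (3).

If $m_1\ge k$, multiply $F$ by the squared moduli of all $k\times k$ minors of $\mathbf B$, each of which is a non-zero polynomial. Where the product is non-zero, any $k$ columns of $\mathbf B$ are independent. The second case of (3) then occurs only for $\mathbf x=\mathbf 0$, so $S(\mathbf x)=\{\mathbf x\}$ in both cases. ∎

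### C. Proof of Theorem 2

Over $\mathbb R$, the phases are signs $p_j=\pm1$, which we include among the finitely many choices. Replace (5) by $\mathbf v_j=\mathbf x-p_j\mathbf z$. Then (6) involves $(2k-1)+m(n-1)$ real parameters, which is fewer than $mn$ when $m\ge2k$. Lemma 1 and step 3 apply as before. ∎
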